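\documentclass[11pt]{article}
\usepackage{a4,amsfonts,amssymb,amsmath}

\def\beginpf{\noindent{\bf Proof:\quad}}
\def\endpf{\hfill\rule{2.2mm}{2.2mm}\vspace{1ex}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\def\eps{\varepsilon}
\def\CC{\mathbb C}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\LL{\mathcal L}
\def\HH{\mathcal H}
\def\EE{\mathcal E}
\def\DD{\mathcal D}
\def\FF{\mathcal F}
\def\II{\mathcal I}
\def\dbar{\bar\partial}
\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}

\title{Weighted interpolation in Zen spaces and exact controllability by weighted inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
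A necessary and sufficient condition is given for the problem $b_kf(z_k)=c_k$ to be solvable for all $(c_k)\in\ell^q$, $1\le q<\infty$, in any Hilbertian Zen space, and so in any standard weighted Bergman Hilbert space on the half-plane. The distinct points $z_k$ and the nonzero weights $b_k$ are arbitrary. The Blaschke product in the Shapiro--Shields--McPhail theorem is replaced by a function obtained from a semilinear elliptic equation, and the Carleson condition by an isoperimetric inequality. This characterises infinite-time exact controllability of diagonal systems by scalar inputs in $L^2(0,\infty;w(t)\,dt)$, for every non-increasing doubling weight $w$. Finally, the criterion is put into closed form for diagonal semigroups on Hilbert space with eigenvalues in a sector.
\end{abstract}

{\bf 2020 Subject Classification.} 30E05, 30H20, 35J61, 47D06, 93B05, 93B28.

\section{Introduction}

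Jacob, Partington and Pott \cite{jpp13,jpp14} characterised the admissible control operators for diagonal semigroups when the inputs lie in a weighted space $L^2_w(0,\infty)$ whose Laplace transform is a Zen space. Their results on controllability concern unweighted and Sobolev inputs, because they rest on the weighted interpolation theorem of Shapiro--Shields \cite{ss} and McPhail \cite{mcphail}, which is a theorem about the Hardy space. The aim of this paper is to solve the weighted interpolation problem in every Zen space $A^2_\nu$, and with it the problem of exact controllability for all these weights.

The Hardy space proof divides by a Blaschke product. In a Bergman space the points need not form a Blaschke sequence, and we use instead a ``screened'' Blaschke product, defined by a monotone elliptic equation. It determines a discrete measure $\mu$ and a function $V\ge0$, and the criterion is
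\[
\mu(E)\le\kappa\Big(\mbox{length}(\partial E)+\int_E xV\,dx\,dy\Big)
\]
for all finite unions $E$ of Whitney boxes. No separation, density or admissibility hypothesis is made, and nothing is lost in the weight. In general $\mu$ and $V$ have no closed form, but they can be estimated by the maximum principle. Throughout, the inputs are scalar and the time interval is $(0,\infty)$.\\

Section \ref{sec:zen} reduces controllability to interpolation, recalls earlier work and constructs the screened product. The interpolation theorem is proved in Section \ref{sec:int}. Section \ref{sec:con} contains the controllability criterion, and an example in which neither the Carleson condition nor the one-box condition gives the right answer. In Section \ref{sec:an} we evaluate the criterion for eigenvalues in a sector and apply it to the heat equation.

\section{Diagonal systems with weighted inputs}\label{sec:zen}

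Let $1\le q<\infty$, and let $A$ generate a $C_0$--semigroup $(T(t))_{t\ge0}$ on a Banach space $X$ with a $q$-Riesz basis $(\phi_k)$ of eigenvectors. This means that $(c_k)\mapsto\sum c_k\phi_k$ is an isomorphism of $\ell^q$ onto $X$. We assume that the eigenvalues satisfy $\re\lambda_k<0$, and put $z_k=-\lambda_k$ and $x_k=\re z_k$. Consider
\begin{equation}\label{eq:sys}
\dot{\mathbf x}(t)=A\mathbf x(t)+Bu(t),
\end{equation}
where $u$ is scalar and $B$ is given by a sequence $(b_k)$. The inputs belong to $L^2_w=L^2(0,\infty;w(t)\,dt)$, where $w>0$ and, for some constant $R$,
\begin{equation}\tag{W}
w\mbox{ is non-increasing},\qquad w(t)\le R\,w(2t)\quad(t>0).
\end{equation}
The Laplace transform $\LL u$ is then analytic on the right half-plane $\CC_+$. We interpret $\mathcal B_\infty u=\int_0^\infty T(t)Bu(t)\,dt$ coordinatewise, as the sequence $(b_k\LL u(z_k))$, so that $B$ need not be admissible. The system is {\em exactly controllable with respect to $L^2_w$} if $X\subset\mathcal B_\infty(L^2_w)$, that is, if
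\begin{equation}\label{eq:int}
b_kf(z_k)=c_k\quad\mbox{for all }k
\end{equation}
has a solution $f\in\LL L^2_w$ for every $(c_k)\in\ell^q$. This forces the $z_k$ to be distinct and the $b_k$ to be nonzero, as we assume from now on.

For $w=1$ and $q=2$ the answer is known \cite{ss,mcphail,jp06}. With
\[
\Pi_a(z)=\frac{z-a}{z+\bar a},\qquad b_{\infty,k}=\prod_{j\ne k}|\Pi_{z_j}(z_k)|,
\]
it is that $\sum_k x_k^2\,|b_kb_{\infty,k}|^{-2}\delta_{z_k}$ is a Carleson measure. Versions for vector-valued and smoother inputs are in \cite{jpp09,jpp14}. In Bergman spaces the classical problem is the one in which $|b_k|^{-1}$ is the norm of evaluation at $z_k$. It was solved on the disc by Seip \cite{seip93,seip13} in terms of densities; see also \cite{boc,schs,lue03}. Luecking \cite{lue14} extended the density theorem to interpolation on clusters, with the natural quotient norms on the data. We know of no earlier characterisation for arbitrary $(b_k)$. This problem contains that of describing the zero sets, for which see \cite{lue96,kraus}.\\

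We write $z=x+iy$, $\zeta=\xi+i\eta$, and $m$ for area measure. Let $\tilde\nu$ be a nonzero, locally finite positive Borel measure on $[0,\infty)$ with $\tilde\nu[0,2r)\le R\,\tilde\nu[0,r)$ for all $r>0$, and let $d\nu=d\tilde\nu(x)\,dy$. The {\em Zen space} $A^2_\nu$ consists of the analytic functions on $\CC_+$ with
\[
\|f\|^2=\sup_{\eps>0}\int|f(z+\eps)|^2\,d\nu(z)<\infty.
\]
For such $f$ we have $\|f\|^2=\int|f|^2d\nu$, with boundary values if $\tilde\nu$ has an atom at $0$. The associated weight is
\begin{equation}\label{eq:zenw}
w(t)=2\pi\int e^{-2xt}\,d\tilde\nu(x)=4\pi\int_0^\infty e^{-2r}\,\tilde\nu[0,r/t)\,dr.
\end{equation}
It satisfies (W) and is comparable to $\tilde\nu[0,1/t)$. The map $\LL:L^2_w\to A^2_\nu$ is isometric \cite[Prop.~2.3]{jpp13}, and it is also onto. Indeed, averaging in $\eps$ shows that $\int_{a<x<a+r}|f|^2dm$ is bounded in $a\ge r$, for each $r>0$. Hence $f$ lies in $H^2$ of every half-plane $x>\eps$, and the Paley--Wiener theorem applies.

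Call a smooth, convex, non-increasing function $\varphi$ on $(0,\infty)$ a {\em profile} for $w$ if, for some $M$,
\begin{equation}\label{eq:prof}
x|\varphi'(x)|\le M,\qquad x^2\varphi''(x)\le M,\qquad|\varphi(x)+\log w(1/x)|\le M.
\end{equation}
For example, $-\alpha\log x$ is a profile for $t^{-\alpha}$, $\alpha\ge0$. We also regard $\varphi$ as a function of $z$. Unless we say otherwise, the constants $C,c>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $M$.

\begin{proposition}\label{prop:prof}
Every weight satisfying {\rm (W)} has a profile. If $\varphi$ is a profile for $w$, and
\[
\omega(x)=x\varphi''(x)e^{-\varphi(x)},\qquad d\tilde\nu=e^{-\varphi(0+)}\,d\delta_0+\omega(x)\,dx,
\]
then $\tilde\nu[0,x)\asymp e^{-\varphi(x)}$, and $\LL L^2_w=A^2_\nu$ with comparable norms. If moreover $\inf x^2\varphi''>0$, then $A^2_\nu$ is the space of all analytic functions in $L^2(\omega\,dm)$.
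\end{proposition}

\beginpf
Let $\sigma$ be the Stieltjes measure of the non-decreasing function $1/w$, extended by zero to $t\le0$, and define
\[
e^{\varphi(x)}=x\int_0^\infty e^{-xt}\frac{dt}{w(t)}=\int_{[0,\infty)}e^{-xt}\,d\sigma(t).
\]
The first expression is comparable to $1/w(1/x)$, by (W). The second is non-increasing and log-convex. The bounds on the derivatives follow from $\int(xt)^je^{-xt}d\sigma\le3e^{\varphi(x/2)}$, $j=1,2$.

Now let $\varphi$ be any profile and put $\varphi_1=\varphi-x\varphi'$. Then $\varphi\le\varphi_1\le\varphi+M$ and $(e^{-\varphi_1})'=x\varphi''e^{-\varphi_1}\asymp\omega$. Integration gives $\tilde\nu[0,x)\asymp e^{-\varphi(x)}$. So $\tilde\nu$ is doubling, and its weight (\ref{eq:zenw}) is comparable to $w$.

If $x^2\varphi''\ge\delta>0$, then $-x\varphi'\ge\delta$, so $\tilde\nu$ has no atom. For analytic $f$ the sub-mean value inequality gives $\int|f(x+iy)|^2dy\lesssim\delta^{-1}e^{\varphi(x)}\int|f|^2\omega\,dm$. If the last integral is finite, then $f$ is in $H^2$ of every half-plane $x>\eps$. Its integral means therefore decrease, and $f\in A^2_\nu$.
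\endpf

Thus (W) describes the weights of Zen spaces, up to equivalence. We fix a profile and use the norm of Proposition \ref{prop:prof}. The reproducing kernel $K$ of $A^2_\nu$ satisfies
\begin{equation}\label{eq:K}
K(z,z)\asymp\int_0^\infty e^{-2xt}\frac{dt}{w(t)}\asymp\frac{e^{\varphi(x)}}x.
\end{equation}
For $Z\subset\CC_+$, let $K_Z$ be the kernel of the subspace of functions vanishing on $Z$.

Let $Z=\{z_k\}$ be finite, and let $\Pi=\prod_k\Pi_{z_k}$. Our substitute for $|\Pi|^2$ is $e^{-s}$, where
\begin{equation}\label{eq:vortex}
-\Delta s+\varphi''(x)\,(1-e^{-s})=4\pi\sum_k\delta_{z_k}\quad\mbox{in }\CC_+.
\end{equation}
By a {\em supersolution} we mean a locally integrable function $s\ge0$ satisfying (\ref{eq:vortex}) with $\ge$, in the sense of distributions.

\begin{proposition}\label{prop:vortex}
For finite $Z$ there is a least supersolution $s=s_Z$. It solves (\ref{eq:vortex}), and $s+\log|\Pi|^2$ is smooth. Moreover,
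\begin{equation}\label{eq:schwarz}
e^{-s(z)}\lesssim|z-z_k|^2/x_k^2\quad\mbox{on }D_k:=\{|z-z_k|<x_k/2\}.
\end{equation}
\end{proposition}

\beginpf
Let $D\supset Z$ be a disc with closure in $\CC_+$, and let $\Pi^D$ be the Blaschke product of $D$ with zeros $Z$. The problem
\[
-\Delta p=\varphi''(1-|\Pi^D|^2e^p)\mbox{ in }D,\qquad p=0\mbox{ on }\partial D
\]
has a smooth solution, by monotone iteration between $0$ and the Green potential of $\varphi''$ in $D$. Then $s^D=-\log|\Pi^D|^2-p$ solves (\ref{eq:vortex}) in $D$ and vanishes on $\partial D$. It is superharmonic where it is negative, so $s^D\ge0$.

If $\tilde s$ is a supersolution in $D$, then $\Delta(s^D-\tilde s)\ge\varphi''(e^{-\tilde s}-e^{-s^D})$. By Kato's inequality $(s^D-\tilde s)^+$ is subharmonic. It is at most $s^D$, so it vanishes. Consequently $s^D$ increases with $D$ and lies below every supersolution on $\CC_+$, one of which is $-\log|\Pi|^2$. The limit as $D$ exhausts $\CC_+$ is the required solution, and smoothness follows from elliptic regularity.

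Finally, with $r=x_k/2$, the function
\[
s+\log(|z-z_k|^2/r^2)+Mx_k^{-2}(r^2-|z-z_k|^2)
\]
is superharmonic in $D_k$ and non-negative on $\partial D_k$. This gives (\ref{eq:schwarz}).
\endpf

We define
\begin{equation}\label{eq:dV}
d_k=\lim_{z\to z_k}\frac{e^{-s(z)/2}}{|\Pi_{z_k}(z)|},\qquad V=\varphi''e^{-s},
\end{equation}
and note that $0\le V\le M/x^2$. By minimality, $s_Z$ increases with $Z$. For an infinite sequence $Z$ we define $s$, $d_k$ and $V$ as the monotone limits of the corresponding quantities for $Z_n=\{z_1,\dots,z_n\}$. The values $s=\infty$ and $d_k=0$ are then allowed. None of these quantities depends on $(b_k)$. If $w=1$ and $\varphi=0$, then $d_k=b_{\infty,k}$ and $V=0$.

\begin{remark}
Equation (\ref{eq:vortex}) is the abelian vortex equation \cite{witten,taubes} for the metric $\varphi''|dz|^2$. For $w=t^{-2}$ and $\varphi=-2\log x$ it is the constant curvature equation for $\varphi-s$. Kraus \cite{kraus} discovered that this equation describes the zero sets of the corresponding Bergman space on the disc; see also Ivrii \cite{ivrii}. The use of a Green potential in the next lemma is modelled on that work.
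\end{remark}

Let $G(z,\zeta)=\frac1{4\pi}\log\big(1+4x\xi/|z-\zeta|^2\big)$ be the Green function of $\CC_+$.

\begin{lemma}\label{lem:comp}
Let $Z$ be finite, and let $F\not\equiv0$ be analytic on $\CC_+$, vanish on $Z$, and satisfy $|F|^2\le e^\varphi$. Then, for $a\in\CC_+\setminus Z$,
\[
\log|F(a)|^2\le\varphi(a)-s(a)+C+C\int\frac{\re a}{|\zeta+\bar a|^2}\,|F(\zeta)|^2\omega(\xi)\,dm(\zeta).
\]
\end{lemma}

\beginpf
Let $P$ be the Green potential of $\varphi''e^{-\varphi}|F|^2$. This density is at most $M/\xi^2$, so the disc $|\zeta-a|<\frac12\re a$ contributes at most $C$ to $P(a)$. Outside that disc, $G(a,\zeta)\lesssim\xi\re a/|\zeta+\bar a|^2$. Hence $P(a)$ is bounded by the last two terms above, which we may assume finite. Then $P$ is continuous, and $\tilde s=\varphi-\log|F|^2+P\ge0$ satisfies
\[
-\Delta\tilde s\ge-\varphi''+4\pi\sum_k\delta_{z_k}+\varphi''e^{-\varphi}|F|^2\ge-\varphi''(1-e^{-\tilde s})+4\pi\sum_k\delta_{z_k}.
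\]
Therefore $s(a)\le\tilde s(a)$.
\endpf

\section{Weighted interpolation in Zen spaces}\label{sec:int}

For a half-open dyadic interval $I\subset\RR$, let
\[
T_I=\{x+iy:\ |I|/2<x\le|I|,\ y\in I\}.
\]
These {\em boxes} partition $\CC_+$. A {\em figure} is a finite union $E$ of boxes, and $|\partial E|$ is the length of its boundary. Call $I$ a {\em root} of $E$ if $T_I\subset E$ but the box of the dyadic parent of $I$ is not in $E$. The right-hand edge of $T_I$ then lies in $\partial E$, so
\begin{equation}\label{eq:roots}
\sum_{I\ {\rm root}}|I|\le|\partial E|.
\end{equation}
Put
\[
[E]_V=|\partial E|+\int_ExV\,dm.
\]
A {\em step function} is a finite sum $\gamma=\sum\gamma_T\mathbf 1_T$ over boxes, with $\gamma_T\ge0$. For such a function we put
\begin{equation}\label{eq:layer}
[\gamma]_V=\int_0^\infty[\{\gamma>t\}]_V\,dt=\sum_{\{T,T'\}}|\gamma_T-\gamma_{T'}|\,|\partial T\cap\partial T'|+\int\gamma\,xV\,dm.
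\end{equation}

The following is the main result.

\begin{theorem}\label{thm:main}
Let $w$ satisfy {\rm (W)} and have profile $\varphi$. Let $Z=(z_k)$ be distinct points of $\CC_+$ and let $(b_k)$ be nonzero complex numbers. With $d_k$ and $V$ as in (\ref{eq:dV}), put
\begin{equation}\label{eq:mu}
\mu=\sum_k\mu_k\delta_{z_k},\qquad\mu_k=\frac{4x_k^2\,e^{-\varphi(x_k)}}{|b_k|^2\,d_k^2}.
\end{equation}
Then the following are equivalent:
\begin{enumerate}
\item For every $c\in\ell^2$, the problem (\ref{eq:int}) has a solution $f\in A^2_\nu$.
\item All $d_k$ are positive, and there is a constant $\kappa$ such that
\begin{equation}\label{eq:iso}
\mu(E)\le\kappa\Big(|\partial E|+\int_ExV\,dm\Big)\quad\mbox{for every figure }E.
\end{equation}
\end{enumerate}
If $N$ is the least constant such that one can always take $\|f\|\le N\|c\|_2$, and $\kappa$ is the least constant in (\ref{eq:iso}), then $N^2\asymp\kappa$.
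\end{theorem}

\begin{remark}\label{rem:hardy}
Every figure is covered by the Carleson squares over its roots. So, by (\ref{eq:roots}), every Carleson measure satisfies (\ref{eq:iso}). When $V=0$ the converse follows by taking for $E$ a truncated Carleson square, and we recover the theorem of \cite{ss,mcphail}. In general (\ref{eq:iso}) implies the one-box condition $\mu(T_I)\lesssim\kappa|I|$.

The proof uses three known devices. These are the representing measure attached to an extremal function, as in Hedenmalm \cite{hed}; the passage from isoperimetric to gradient inequalities, as in Maz'ya \cite{mazya}; and a twisted $\dbar$ identity of the type used by Ohsawa--Takegoshi \cite{ot} and Berndtsson \cite{bern}.
\end{remark}

\beginpf
By the closed graph theorem, Part 1 holds if and only if $N<\infty$. By weak compactness, $N$ is the supremum of the constants for the finite sets $Z_n$. The same holds for $\kappa$, because the measures increase and the functions $V$ decrease with $n$. We may therefore assume that $Z$ is finite. Steps 1--4 prove that $\kappa\lesssim N^2$, and Steps 5--8 prove that $N^2\lesssim\kappa$.

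\step{Step 1. Extremal functions.}
Fix $a\in\CC_+\setminus Z$ and let $g=K_Z(\cdot,a)/K_Z(a,a)^{1/2}$. Multiplication by $\Pi_a$ is a contraction on the functions vanishing on $Z$, so the kernel $(1-\Pi_a(z)\overline{\Pi_a(\zeta)})K_Z(z,\zeta)$ is positive semi-definite. The Cauchy--Schwarz inequality at the points $z$ and $a$ gives
\begin{equation}\label{eq:cs}
|g(z)|^2\le\frac{4x\re a}{|z+\bar a|^2}\,K_Z(z,z).
\end{equation}
By (\ref{eq:K}), the function $F(z)=c\,(z+\bar a)g(z)/\sqrt{\re a}$ satisfies $|F|^2\le e^\varphi$ for a suitable $c$. The integral in Lemma \ref{lem:comp} is at most $c^2\|g\|^2=c^2$. Hence
\begin{equation}\label{eq:Kup}
\re a\;K_Z(a,a)\lesssim e^{\varphi(a)-s(a)}.
\end{equation}
This holds at every point, so we may insert it in (\ref{eq:cs}). We obtain the first of the following bounds, and the second follows on letting $z\to z_k$:
\begin{equation}\label{eq:g}
|g(z)|^2\lesssim\frac{\re a}{|z+\bar a|^2}\,e^{\varphi(x)-s(z)},\qquad
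|g'(z_k)|^2\lesssim\frac{\re a}{|z_k+\bar a|^2}\,\frac1{|b_k|^2\mu_k}.
\end{equation}

\step{Step 2. A family of tests.}
The functional $f\mapsto\langle\Pi_af,g\rangle$ has norm at most $1$. It annihilates every $f$ vanishing on $Z$, since $\Pi_a(a)=0$. It therefore has the form $\sum l_kf(z_k)$, and the definition of $N$ gives $\sum|l_k/b_k|^2\le N^2$. Taking $f(\zeta)=g(\zeta)/(\zeta-z_k)$, we find that $l_kg'(z_k)=\Psi(z_k)$, where
\[
\Psi(z)=\int\frac{\Pi_a(\zeta)}{\zeta-z}\,d\sigma(\zeta),\qquad d\sigma=|g|^2d\nu.
\]
By (\ref{eq:g}),
\begin{equation}\label{eq:psi}
\sum_k\mu_k|\Psi(z_k)|^2\,\frac{|z_k+\bar a|^2}{\re a}\lesssim N^2.
\end{equation}
The reproducing property gives $\int(\zeta+\bar z)^{-1}d\sigma(\zeta)=(a+\bar z)^{-1}$ for $z\in\CC_+$. We combine this and its complex conjugate with the identities
\[
\frac{\Pi_a(\zeta)}{\zeta-z}=\frac{\Pi_a(z)}{\zeta-z}+\frac{1-\Pi_a(z)}{\zeta+\bar a},\qquad
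\frac1{\zeta-z}=-\frac1{\bar\zeta+z}+\frac{2\xi}{(\zeta-z)(\bar\zeta+z)}.
\]
The result is
\[
\Psi(z)=\frac{2\re a}{(z+\bar a)^2}+\Pi_a(z)\int\frac{2\xi\,d\sigma(\zeta)}{(\zeta-z)(\bar\zeta+z)}.
\]
The imaginary axis does not contribute to the last integral. In $\CC_+$ we have $d\sigma\lesssim\re a\,|\zeta+\bar a|^{-2}\,\xi V\,dm$, by (\ref{eq:g}). Thus
\[
|\Psi(z)|\ge\frac{2\re a}{|z+\bar a|^2}\,\big(1-C\EE_a(z)\big),\qquad
\EE_a(z):=|\Pi_a(z)|\int\frac{|z+\bar a|^2\,\xi^2V(\zeta)\,dm(\zeta)}{|\zeta-z|\,|\zeta+\bar z|\,|\zeta+\bar a|^2}.
\]
By (\ref{eq:psi}) there is an $\eps_0>0$, depending only on $M$, such that
\begin{equation}\label{eq:test}
\sum_{k:\ \EE_a(z_k)\le\eps_0}\mu_k\,\frac{\re a}{|z_k+\bar a|^2}\lesssim N^2.
\end{equation}

\step{Step 3. The region covered by one test.}
Since $\xi^2V\le M$, we have $\EE_a(z)\lesssim|\Pi_a(z)|$ when $|z-a|\le\frac12\re a$. So $\EE_a\le\eps_0$ on a disc $|z-a|\le c\re a$. A box is covered by boundedly many such discs with centres outside $Z$, and therefore
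\begin{equation}\label{eq:onebox}
\mu(T_I)\lesssim N^2|I|.
\end{equation}
Next put
\[
\widetilde V(z)=\frac4\pi\int\frac{\xi^2V(\zeta)}{|z+\bar\zeta|^4}\,dm(\zeta),\qquad
\vartheta_L=\int_{T_L}\widetilde V\,dm,\qquad
\Sigma(J,I)=\sum_{J\subseteq L\subseteq I}\vartheta_L,
\]
where all intervals are dyadic. Let $J\subseteq I$, $z\in T_J$ and $a\in T_I\setminus Z$, so that $|z+\bar a|\asymp|I|$. Write $r=|\zeta+\bar z|$, and note that $r\ge|J|/2$. If $J\subseteq L\subseteq I$ and $z'\in T_L$, then $|z'+\bar\zeta|\asymp r+|L|$. Hence
\[
\frac{|z+\bar a|^2}{r^2|\zeta+\bar a|^2}\asymp\frac{|I|^2}{r^2(r+|I|)^2}\lesssim\sum_{J\subseteq L\subseteq I}\frac{|L|^2}{(r+|L|)^4},
\]
as one sees from a term with $|L|\asymp\min(r,|I|)$. The integral of the right side against $\xi^2V\,dm$ is comparable to $\Sigma(J,I)$.

Let $0<\rho\le\frac12$. The disc $|\zeta-z|<\rho x$ contributes at most $C\rho$ to $\EE_a(z)$, and outside it $|\zeta-z|\ge\rho r/3$. Consequently
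\[
\EE_a(z)\lesssim\rho+\rho^{-1}\Sigma(J,I).
\]
Choosing first $\rho$ and then $\eps>0$ small, in terms of $M$, we ensure that $\EE_a(z)\le\eps_0$ whenever $\Sigma(J,I)\le\eps$. Now (\ref{eq:test}) and (\ref{eq:onebox}) give
\begin{equation}\label{eq:gen}
\sum_{J\in\FF(I)}\mu(T_J)\lesssim N^2|I|,\qquad\FF(I):=\{I\}\cup\{J\subseteq I:\Sigma(J,I)\le\eps\}.
\end{equation}

\step{Step 4. Stopping times.}
Let $E=\bigcup_{I\in\II}T_I$ be a figure. Go through $\II$ in order of decreasing length, and select $I$ unless it belongs to $\FF(I')$ for some $I'$ already selected. By (\ref{eq:gen}), $\mu(E)\lesssim N^2\sum_{I\ {\rm selected}}|I|$.

Let $I_1\supsetneq\dots\supsetneq I_n$ be the selected intervals containing a given point $y$. Some root contains $I_1$. For $j<n$ we have $\Sigma(I_{j+1},I_j)>\eps$. Either all the intervals in this sum belong to $\II$, or there is a root $L$ with $I_{j+1}\subseteq L\subsetneq I_j$. Each interval occurs in at most two of these sums, so
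\[
n\le\#\{\mbox{roots containing }y\}+\frac2\eps\sum_{L\in\II,\ y\in L}\vartheta_L.
\]
Integrating in $y$ and using (\ref{eq:roots}), we get
\begin{equation}\label{eq:tilde}
\mu(E)\lesssim N^2\Big(|\partial E|+\int_Ex\widetilde V\,dm\Big).
\end{equation}
To pass from $\widetilde V$ to $V$, consider
\[
p(z)=\frac1{4\pi}\int\big(\log|\Pi_\zeta(z)|^2+1-|\Pi_\zeta(z)|^2\big)V(\zeta)\,dm(\zeta).
\]
For $|\zeta-z|\ge x/2$, both the kernel and $x$ times its gradient in $z$ are $O(x^2\xi^2|z+\bar\zeta|^{-4})$. For $|\zeta-z|<x/2$ both are $O(x/|\zeta-z|)$. Hence $|p|+x|\nabla p|\lesssim1$. Also $\Delta p=V-\widetilde V$, so Green's formula gives
\[
\Big|\int_Ex(V-\widetilde V)\,dm\Big|=\Big|\int_{\partial E}(x\,\partial_np-p\,\partial_nx)\Big|\lesssim|\partial E|.
\]
Together with (\ref{eq:tilde}), this proves that $\kappa\lesssim N^2$.

\step{Step 5. A reduction.}
For the converse we may assume that $\inf x^2\varphi''>0$, as long as the constants do not depend on this infimum. Indeed, for $0<\delta\le1$, the function $\varphi-\delta\log x$ is a profile for $t^{-\delta}w$, with constant $M+1$. The old $s$ is a supersolution of the new equation. So neither $V$ nor any $d_k$ decreases, and for small $\delta$ the new data satisfy (\ref{eq:iso}) with constant $2\kappa$. The result for $t^{-\delta}w$, in dual form, reads
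\[
\sum_k|c_k|^2\lesssim\kappa\int_0^\infty\Big|\sum_kc_kb_ke^{-z_kt}\Big|^2\,\frac{t^\delta\,dt}{w(t)},
\]
and we can let $\delta\to0$. We also rescale $(b_k)$ so that $\kappa=1$. Then $\mu(T_I)\lesssim|I|$, and therefore
\begin{equation}\label{eq:overlap}
\sum_k\frac{\mu_k}{x_k}\,\mathbf 1_{D_k}\lesssim1.
\end{equation}

\step{Step 6. A bounded correction to the weight.}
Let $\widetilde\mu=\sum_k\mu_k\mathbf 1_{D_k}/m(D_k)$. We claim that
\begin{equation}\label{eq:bv}
\int\gamma\,\widetilde\mu\,dm\lesssim\int|\nabla\gamma|\,dm+\int\gamma\,xV\,dm\qquad(0\le\gamma\in C_c^\infty(\CC_+)).
\end{equation}
Let $\gamma_0$ be the step function obtained by averaging $\gamma$ over each box. By (\ref{eq:iso}) and (\ref{eq:layer}), $\int\gamma_0\,d\mu\le[\gamma_0]_V$. The rectangles $T_I^*=[|I|/4,2|I|]\times3I$ have bounded overlap. Each contains the boxes sharing an edge with $T_I$, and the discs $D_k$ with $z_k\in T_I$. By Poincar\'e's inequality, the averages of $\gamma$ over these sets differ from its average over $T_I$ by at most $C|I|^{-1}\int_{T_I^*}|\nabla\gamma|\,dm$. Likewise $\int_{T_I}|\gamma-\gamma_0|\,xV\,dm\lesssim\int_{T_I}|\nabla\gamma|\,dm$. Since $\mu(T_I)\lesssim|I|$, summing over $I$ gives (\ref{eq:bv}).

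The integral $\int|\nabla_z(G(z,\zeta)/x)|\,dm(z)$ is independent of $\zeta$, by translation and dilation. It is finite, because the integrand is locally bounded up to the imaginary axis, is $O(|z-\zeta|^{-1})$ near $\zeta$, and is $O(|z|^{-3})$ at infinity. Every $\Gamma\in C_c^\infty(\CC_+)$ is the Green potential of $-\Delta\Gamma$, so $\|\nabla(\Gamma/x)\|_1\lesssim\|\Delta\Gamma\|_1$. Taking $\gamma=\Gamma/x$ in (\ref{eq:bv}), we obtain constants $C_1,C_2>0$ such that $Q=\widetilde\mu/x-C_1V$ satisfies
\[
\int\Gamma Q\,dm\le C_2\|\Delta\Gamma\|_1\qquad(0\le\Gamma\in C_c^\infty(\CC_+)).
\]
It follows that
\[
h\mapsto\inf_{\Gamma\ge0}\Big(C_2\|h+\Delta\Gamma\|_1-\int\Gamma Q\,dm\Big)
\]
is a sublinear functional on real $L^1(\CC_+)$, of modulus at most $C_2\|h\|_1$. By the Hahn--Banach theorem it dominates a functional $h\mapsto\int h\psi\,dm$ with $\|\psi\|_\infty\le C_2$. The choice $h=-\Delta\Gamma$ shows that $\Delta\psi\ge Q$ in the sense of distributions.

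\step{Step 7. An a priori estimate.}
The function $v=\varphi-s-\log|\Pi|^2$ is smooth, and the definitions give
\begin{equation}\label{eq:v}
\Delta v=V,\qquad\frac{e^v}{xV}=\frac1{\omega|\Pi|^2},\qquad\mu_ke^{v(z_k)}=\frac1{|b_k\Pi'(z_k)|^2}.
\end{equation}
Let $h\in C_c^\infty(\CC_+)$ be such that
\[
\DD(h):=\int\frac{|\dbar h|^2e^v}{xV}\,dm<\infty.
\]
For a smooth real function $U$, write $\partial_Uh=e^{-U}\partial(e^Uh)$. Then
\[
\partial\dbar(|h|^2e^U)=e^U\Big(\tfrac14|h|^2\Delta U+|\partial_Uh|^2+|\dbar h|^2+2\re(\bar h\,\partial_U\dbar h)\Big).
\]
Multiply by the harmonic function $x$ and integrate, treating the last term by parts. This gives
\[
\int x\Big(\tfrac14|h|^2\Delta U+|\partial_Uh|^2\Big)e^U\,dm=\int x|\dbar h|^2e^U\,dm+\re\int\bar h\,\dbar h\;e^U\,dm.
\]
We apply this to mollifications of $v+\psi/(2C_1)$. This function is within $C$ of $v$, and its Laplacian is at least $V/2+\widetilde\mu/(2C_1x)$. In the limit,
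\[
Y:=\int|h|^2e^v(xV+\widetilde\mu)\,dm\lesssim\int x|\dbar h|^2e^v\,dm+\int|h|\,|\dbar h|\,e^v\,dm.
\]
Since $x^2V\le M$, the right side is at most $M\DD(h)+Y^{1/2}\DD(h)^{1/2}$. Thus $Y\lesssim\DD(h)$.

On $D_k$ we have $0\le\Delta v\lesssim x_k^{-2}$, so $e^v\asymp|\Phi|^2$ there for some analytic function $\Phi$. Apply the Cauchy--Pompeiu formula to $h\Phi$, multiplied by a cut-off function for $D_k$. With the Cauchy--Schwarz inequality, it gives
\[
|h(z_k)|^2e^{v(z_k)}\lesssim\frac1{x_k^2}\int_{D_k}|h|^2e^v\,dm+\int_{D_k}\frac{xV\,dm}{|z-z_k|^2}\;\int_{D_k}\frac{|\dbar h|^2e^v}{xV}\,dm.
\]
The first factor in the last term is at most $C/x_k$, by (\ref{eq:schwarz}). Multiply by $\mu_k$ and sum. Using (\ref{eq:overlap}) and (\ref{eq:v}), we conclude that
\begin{equation}\label{eq:apriori}
\sum_k\Big|\frac{h(z_k)}{b_k\Pi'(z_k)}\Big|^2\lesssim Y+\DD(h)\lesssim\DD(h)=\int\Big|\frac{\dbar h}{\Pi}\Big|^2\,\frac{dm}{\omega}.
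\end{equation}

\step{Step 8. Duality.}
Let $(c_k)$ be given. By (\ref{eq:apriori}) there is an $f\in L^2(\omega\,dm)$, of norm at most $C\|c\|_2$, such that
\[
\int\frac f\Pi\,\dbar h\,dm=-\pi\sum_k\frac{c_kh(z_k)}{b_k\Pi'(z_k)}
\]
for all $h\in C_c^\infty(\CC_+)$ with $\DD(h)<\infty$. Taking $h=\Pi h_0$, with $h_0\in C_c^\infty(\CC_+)$ arbitrary, shows that $f$ is analytic. So $f\in A^2_\nu$, by Proposition \ref{prop:prof}. Now take $h$ equal to $1$ near $z_k$ and to $0$ near the other points. The left side is then $-\pi f(z_k)/\Pi'(z_k)$, so $b_kf(z_k)=c_k$. Hence $N\lesssim1$.
\endpf

In the Hardy space, $K_Z(z,z)/K(z,z)$ is the squared modulus of the Blaschke product. The screened product has the same meaning, up to constants.

\begin{corollary}\label{cor:ker}
Let $w$ satisfy {\rm (W)}. For every sequence $Z$ of distinct points of $\CC_+$,
\[
K_Z(z,z)\asymp e^{-s_Z(z)}K(z,z)\qquad(z\in\CC_+).
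\]
In particular, some nonzero $f\in A^2_\nu$ vanishes on $Z$ if and only if $s_Z\not\equiv\infty$.
\end{corollary}

\beginpf
Both sides are limits over the sets $Z_n$, so let $Z$ be finite. The upper bound is (\ref{eq:Kup}). For the lower bound, adjoin a point $z_0=a\notin Z$ with $b_0=1$. The function $s_Z-\log|\Pi_a|^2$ is a supersolution for the enlarged set, so $d_0^2\ge e^{-s_Z(a)}$. A figure containing $z_k$ has $|\partial E|\ge x_k$, so $\kappa\le\sum\mu_k/x_k$. Apply Theorem \ref{thm:main} to the data $c_0=1$ and $c_k=0$ for $k\ne0$, and let $b_k\to\infty$ for $k\ne0$. We obtain $K_Z(a,a)^{-1}\lesssim\mu_0/x_0\lesssim\re a\;e^{s_Z(a)-\varphi(a)}$.
\endpf

We next allow data in $\ell^q$. Here $q'=q/(q-1)$, and $\|\cdot\|_{q'/2}$ is a quasi-norm if $q>2$.

\begin{theorem}\label{thm:q}
In the setting of Theorem \ref{thm:main}, let $1\le q<\infty$. Then the following are equivalent:
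\begin{enumerate}
\item For every $c\in\ell^q$, the problem (\ref{eq:int}) has a solution $f\in A^2_\nu$.
\item All $d_k$ are positive, and there is a constant $\kappa$ such that $\|(\mu_k\gamma(z_k))_k\|_{q'/2}\le\kappa\,[\gamma]_V$ for every step function $\gamma$.
\end{enumerate}
If $q<2$, they are also equivalent to
\begin{enumerate}
\setcounter{enumi}{2}
\item All $d_k$ are positive, and $\sup_I\|(\mu_k/x_k)_{z_k\in T_I}\|_{q'/2}<\infty$.
\end{enumerate}
\end{theorem}

\beginpf
Constants may now depend on $q$. For Parts 1 and 2 it is again enough to compare the best constants for finite $Z$. Let $N_q(b)$ be the norm on $\ell^q$ of the linear map sending $c$ to the solution of least norm. By Theorem \ref{thm:main} and (\ref{eq:layer}),
\begin{equation}\label{eq:N2}
N_2(b)^2\asymp\sup\Big\{\sum_k\mu_k\gamma(z_k):\ [\gamma]_V\le1\Big\}.
\end{equation}
For $q\ne2$ put $1/r=|1/q-1/2|$, and let $t$ range over the positive sequences with $\|t\|_r\le1$.

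If $q<2$, factorising the data gives $N_q(b)=\sup_tN_2(b/t)$. Also $\sup_t\sum t_k^2a_k=\|a\|_{q'/2}$ for $a_k\ge0$. The equivalence follows from (\ref{eq:N2}).

If $q>2$, we use Maurey's theorem \cite{maurey}: an operator $S$ from a Hilbert space into $\ell^{q'}$ factors as an operator into $\ell^2$ of norm at most $C\|S\|$, followed by multiplication by a sequence in the unit ball of $\ell^r$. Applied to the adjoint of the solution map, this gives $\inf_tN_2(tb)\lesssim N_q(b)$. H\"older's inequality gives the reverse bound. The sum $\sum\mu_k\gamma(z_k)t_k^{-2}$ is convex in $t$ and linear in the vector $(\gamma(z_k))$, which ranges over a bounded convex set. By the minimax theorem we may exchange the infimum and the supremum. It remains to note that $\inf_t\sum t_k^{-2}a_k=\|a\|_{q'/2}$.

Part 2 implies Part 3 on taking $\gamma=\mathbf 1_{T_I}$. Conversely, let $p=q'/2>1$. By Minkowski's inequality and (\ref{eq:layer}), it is enough to check Part 2 for $\gamma=\mathbf 1_E$. For each root $I$ we have $\|(|J|)_{J\subseteq I}\|_p\lesssim|I|$, so the required bound follows from Part 3 and (\ref{eq:roots}).
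\endpf

\section{Exact controllability for diagonal systems}\label{sec:con}

Weights and smoothness can be treated together. For $\beta\ge0$, let
\[
\HH^2_{\beta,w}=\{u\in L^2_w:\ (1+z)^\beta\LL u\in\LL L^2_w\}.
\]
Thus $\HH^2_{0,w}=L^2_w$. For $w=1$ these are the inputs whose extension by zero lies in the Sobolev space of order $\beta$ on $\RR$.

\begin{theorem}\label{thm:con}
Let $w$ satisfy {\rm (W)}, and let $\beta\ge0$ and $1\le q<\infty$. Suppose that $A$ has a $q$-Riesz basis of eigenvectors, with distinct eigenvalues satisfying $\re\lambda_k<0$, and that $B$ is given by nonzero scalars $(b_k)$. Form $d_k$ and $V$ from the points $-\lambda_k$ and any profile for $w$, and put
\[
m_k=\frac{|\re\lambda_k|^2\;w(1/|\re\lambda_k|)\;|1-\lambda_k|^{2\beta}}{|b_k|^2\,d_k^2}.
\]
Then the following statements are equivalent.
\begin{enumerate}
\item System (\ref{eq:sys}) is exactly controllable with respect to $\HH^2_{\beta,w}$, that is, $X\subset\mathcal B_\infty(\HH^2_{\beta,w})$.
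\item All $d_k$ are positive, and there is a constant $\kappa$ such that $\|(m_k\gamma(-\lambda_k))_k\|_{q'/2}\le\kappa\,[\gamma]_V$ for every step function $\gamma$.
\end{enumerate}
For $q=2$ the inequality in Part 2 is equivalent to
\[
\sum_{-\lambda_k\in E}m_k\le\kappa\Big(|\partial E|+\int_ExV\,dm\Big)\quad\mbox{for every figure }E.
\]
\end{theorem}

\beginpf
Apply Theorem \ref{thm:q} with $b_k(1+z_k)^{-\beta}$ in place of $b_k$, and use $e^{-\varphi(x)}\asymp w(1/x)$. The last assertion follows from (\ref{eq:layer}).
\endpf

\begin{remark}
The case $w=1$, $q=2$ is due to Jacob and Partington \cite{jp06} for $\beta=0$, and to Jacob, Partington and Pott \cite{jpp09,jpp14} for $\beta>0$. The inclusion $T(t_0)X\subset\mathcal B_\infty(\HH^2_{\beta,w})$, which is null-controllability in the sense of \cite{jpp09}, is characterised in the same way, with $m_ke^{2t_0\re\lambda_k}$ in place of $m_k$.
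\end{remark}

The next example shows that (\ref{eq:iso}) can lie strictly between the two classical conditions in Remark \ref{rem:hardy}. The points have critical density and do not form a Blaschke sequence.

\begin{example}\rm
Let $q=2$, $\beta=0$ and $\alpha>0$; constants may depend on $\alpha$. Put $h=4\pi/(\alpha\log2)$ and
\[
w(t)=\frac{t^{-\alpha}}{\log^2(e+t)},\qquad Z=\{2^{-n}(1+ihj):\ n\ge0,\ j\in\ZZ\}.
\]
The function $\Lambda(x)=\log(e+1/x)$ is completely monotone, hence log-convex. So $\varphi=-\alpha\log x+2\log\Lambda$ is a profile, and $\varphi''\asymp x^{-2}$.

The Blaschke product for the row $n=0$ is $S(z)=\sinh(\pi(z-1)/h)/\sinh(\pi(z+1)/h)$. We have $|S|=1+O(x)$ as $x\to0$, and $e^{2\pi/h}S=1+O(e^{-cx})$ as $x\to\infty$. Hence $F(z)=\prod_{n\ge0}e^{2\pi/h}S(2^nz)$ converges, and
\[
|F(z)|^2\asymp\varrho(z)^2\min(x,1)^{-\alpha},\qquad\varrho(z):=\inf_k|\Pi_{z_k}(z)|.
\]
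Division by $F$ maps the functions in $A^2_\nu$ that vanish on $Z$ onto the analytic functions in $L^2(|F|^2\omega\,dm)$. As $Z$ is separated, the maximum principle shows that omitting the factor $\varrho^2$ from this weight gives an equivalent norm. The result is a Zen space, by the argument of Proposition \ref{prop:prof}. For $x\le2$ its measure has density comparable to $1/(x\Lambda^2)$, and so distribution function comparable to $1/\Lambda$. By (\ref{eq:K}) and Corollary \ref{cor:ker},
\[
K_Z(z,z)\asymp|F(z)|^2\Lambda(x)/x,\qquad e^{-s(z)}\asymp\varrho(z)^2/\Lambda(x)\qquad(x\le2).
\]
Thus $d_k^2\asymp1/(n+1)$ on row $n$, and $\int_{T_I}xV\,dm\asymp|I|/(n+1)$ for $|I|=2^{-n}$, $n\ge0$.

Given positive numbers $\eps_n$, choose $(b_k)$ so that $\mu_k=2^{-n}\eps_n$ on row $n$. Then the system is exactly controllable with respect to $L^2_w$ if and only if
\begin{equation}\label{eq:blocks}
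\sup_{l\ge0}\ \sum_{2^l\le n+1<2^{l+1}}\eps_n<\infty.
\end{equation}
For necessity, apply (\ref{eq:iso}) to a long rectangle made of the boxes from one block of rows. For sufficiency, note that (\ref{eq:blocks}) bounds $\sum\eps_n$, over any run of consecutive indices, by a multiple of $1+\sum1/(n+1)$. Apply this to the boxes of $E$ on each horizontal line, integrate in $y$, and use (\ref{eq:roots}).

By contrast, the one-box condition says that $\sup\eps_n<\infty$, and the Carleson condition says that $\sum\eps_n<\infty$.
\end{example}

\section{Exact controllability for analytic semigroups}\label{sec:an}

Suppose now that the points lie in a sector $S(\theta)=\{z\in\CC_+:|\arg z|<\theta\}$ with $0<\theta<\pi/2$. Then $s$ can be found within the sector up to a bounded error. Put
\[
\tau(r)=\sum_j\frac{|\re\lambda_j|}{r^2+|\lambda_j|^2}\qquad(r>0).
\]
The weight enters the criterion through its values at the times $\tau(|\lambda_k|)$, which depend on the whole spectrum.

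\begin{theorem}\label{thm:sector}
Let $w$ satisfy {\rm (W)}. Suppose that $A$ has a Riesz basis of eigenvectors in a Hilbert space, with distinct eigenvalues such that $(-\lambda_k)\subset S(\theta)$ for some $\theta\in(0,\pi/2)$, and that $B$ is given by nonzero scalars $(b_k)$. Then the following statements are equivalent.
\begin{enumerate}
\item System (\ref{eq:sys}) is exactly controllable with respect to $L^2_w$.
\item We have $\tau(1)<\infty$ and
\[
\sup_{n\in\ZZ}\ \sum_{2^n<|\lambda_k|\le2^{n+1}}\frac{|\lambda_k|\;w\big(\tau(|\lambda_k|)\big)}{|b_k|^2\,b_{\infty,k}^2}<\infty.
\]
\end{enumerate}
\end{theorem}

\beginpf
Constants may depend on $M$ and $\theta$. First let $Z$ be finite, and let $v=\varphi-s-\log|\Pi|^2$, so that $\Delta v=V\ge0$. Put $\ell(r)=\min(r,1/\tau(r))$. We show that
\begin{equation}\label{eq:vsec}
|v(z)-\varphi(\ell(|z|))|\le C\qquad(z\in S(\theta)).
\end{equation}
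The function $\ell(r)$ increases and $\ell(r)/r^2$ decreases, so $\varphi(\ell(r))$ is a $2M$-Lipschitz function of $\log r$. The Poisson integral $H$ of $y\mapsto\varphi(\ell(|y|))$ therefore satisfies $|H(z)-\varphi(\ell(|z|))|\le C$ on $\CC_+$. Let $\eps=\frac12\cos\theta$. From
\[
\sum_k\frac{4xx_k}{|z+\bar z_k|^2}\le-\log|\Pi(z)|^2\le\sum_k\frac{4xx_k}{|z-z_k|^2}
\]
we obtain $-\log|\Pi(z)|^2\ge2x\tau(|z|)$ everywhere, and $-\log|\Pi(z)|^2\lesssim x\tau(|z|)$ when $x\le\eps|z|$.

For the upper bound, consider $\Omega=\{z\in\CC_+:x>\eps\ell(|z|)\}$, which contains $S(\theta)$. Since $s\ge0$, we have
\[
v\le\varphi-\log|\Pi|^2\le H+C\quad\mbox{on }\partial\Omega\setminus\{0\}.
\]
The same bound holds in $\Omega$ near $0$ and $\infty$, where $\ell(r)=r$ and $|\Pi|\to1$. By the maximum principle, $v\le H+C$ in $\Omega$.

For the lower bound, take an analytic $F$ with $|F|^2=c\,e^H|\Pi|^2$, and write $\ell=\ell(|z|)$. If $x>\ell$, then $\ell=1/\tau(|z|)$. Hence, on all of $\CC_+$,
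\[
|F(z)|^2\lesssim c\,e^{\varphi(\ell)}e^{-2x/\ell}.
\]
As $e^{\varphi(\ell)-\varphi(x)}\le\max(1,x/\ell)^M$, we have $|F|^2\le e^\varphi$ for small $c$. By Proposition \ref{prop:prof},
\[
\int_{r<|\zeta|\le2r}|F|^2\omega\,dm\lesssim r\,e^{\varphi(\ell(r))}\int_0^\infty e^{-\xi/(2\ell(r))}\omega(\xi)\,d\xi\lesssim r.
\]
For $a\in S(\theta)$ we have $|\zeta+\bar a|\asymp|\zeta|+|a|$. Summing over dyadic $r$ shows that the integral in Lemma \ref{lem:comp} is bounded. That lemma gives $v\ge H-C$ on $S(\theta)\setminus Z$, and hence on $S(\theta)$. This proves (\ref{eq:vsec}).

The $k$th term of $\tau$ shows that $\tau(|z_k|)\gtrsim1/|z_k|$, so $\ell(|z_k|)\asymp1/\tau(|z_k|)$. Also $d_k^2=b_{\infty,k}^2\,e^{v(z_k)-\varphi(x_k)}$. Thus
\begin{equation}\label{eq:musec}
\mu_k\asymp\frac{|z_k|^2\,w(\tau(|z_k|))}{|b_k|^2\,b_{\infty,k}^2}.
\end{equation}
For infinite $Z$ we apply this to $Z_n$. If $\tau(1)<\infty$, then (\ref{eq:musec}) passes to the limit. If $\tau(1)=\infty$, then the partial products of $b_{\infty,k}$ decay at least exponentially in the partial sums of $\tau(|z_k|)$, while $w$ decays at most polynomially. In that case $d_k=0$, and both statements fail.

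Finally, each set $\{z\in S(\theta):2^n<|z|\le2^{n+1}\}$ meets boundedly many boxes, all of size comparable to $2^n$. So (\ref{eq:iso}) implies that its $\mu$-measure is $O(2^n)$. Conversely, this bound implies that $\mu(E)$ is at most a constant times $\sup_Ex$, and $\sup_Ex\le|\partial E|$. Theorem \ref{thm:main} completes the proof.
\endpf

\begin{example}\rm
Consider the heat equation on $[0,1]$ with Neumann control at one end, whose admissibility is studied in \cite{jpp14}. Its non-constant modes form a diagonal system with $\lambda_k=-\pi^2k^2$ and, after normalisation, $b_k=1$ for $k\ge1$. The product formulae for $\sin$ and $\sinh$ give $b_{\infty,k}=\pi k/\sinh\pi k$, and
\[
\tau(|\lambda_k|)=\frac1{\pi^2}\sum_{j\ge1}\frac{j^2}{k^4+j^4}\asymp\frac1k.
\]
Let $w$ satisfy (W) and let $\rho_k>0$. We apply Theorem \ref{thm:sector} with $\rho_k$ in place of $b_k$. It shows that $\mathcal B_\infty(L^2_w)$ contains every sequence $(c_k)$ with $\sum\rho_k^2|c_k|^2<\infty$ if and only if
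\[
\sup_{n\ge1}\ \sum_{n\le k<2n}\frac{e^{2\pi k}\,w(1/k)}{\rho_k^2}<\infty.
\]
The $k$th mode therefore feels the weight at time $1/k$, although it decays in time of order $1/k^2$. In particular, for $\alpha\ge0$, all states with $\sum k^{\sigma}e^{2\pi k}|c_k|^2<\infty$ can be reached by inputs in $L^2(0,\infty;t^{-\alpha}dt)$ if and only if $\sigma\ge1+\alpha$.
\end{example}

\end{document}
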